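# Who Retires First? Recovering Preferences from the Order of Retirement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a preference is revealed by who retires before whom. In the unified retirement model of Jeon and Koo (2021), workers who share a preference but differ in wealth and wage retire in an order that does not depend on the path of the stock. We prove that any initial segment of this order determines the discount rate and, up to a common affine transformation, the felicity functions before and after retirement. No retirement date, stock price, consumption or portfolio needs to be observed. There is exactly one exception: in the standard homothetic model the order reveals only a single number. In contrast, the retirement threshold never determines the preference, even when it is known at every wage. We also derive two restrictions on the jumps at retirement that hold for all felicity functions.

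**JEL Classification Codes:** D15, G11, J26

*Keywords:* Consumption, Identification, Inverse Problem, Portfolio, Retirement

## 1 Introduction

In this study we investigate an inverse problem for voluntary retirement. The models of Choi and Shim (2006), Farhi and Panageas (2007) and Dybvig and Liu (2010) use different utility functions, and they disagree on whether consumption jumps at retirement. Jeon and Koo (2021) embed them in one model with two general felicity functions, one for work and one for retirement. This raises the question of what must be observed to tell the members of so large a class apart.

Our objective is (i) to show that the order of retirement suffices and (ii) to find all the exceptions. Consider a cohort of workers with a common preference. An observer knows the interest rate, the Sharpe ratio, and each worker's wage and initial wealth. He is told who retired during an arbitrarily short initial period, and in what order. Theorem 4.1 states that this determines the preference unless it is homothetic, that is, of the form used by Farhi and Panageas and by Dybvig and Liu. In that case the order is compatible with every discount rate and every relative risk aversion of at least one. We impose no regularity beyond that of Jeon and Koo.

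The proof uses a first-order equation relating the wealth and wages of workers who retire together. The same equation shows that, whatever the felicity functions, a small drop in consumption at retirement forces a large sale of stock.

The closest work is on the inverse Merton problem, which has no retirement decision. He and Huang (1994) and Cox, Hobson and Obłój (2014) recover utility from consumption and investment policies, and Dybvig and Rogers (1997) recover it from a realized path of wealth. Chetty (2006) infers risk aversion from labor supply, given the complementarity between consumption and labor. Laitner and Silverman (2005, 2007) use the consumption drop and the timing of retirement to estimate and compare parametric models. Kruse and Strack (2019) construct payoffs that make a given stopping rule optimal. Abbring (2012) identifies hitting-time models from duration distributions, and Abbring and Daljord (2020) study identification of discount factors from choice probabilities. Our data are only a ranking, and both felicity functions and the discount rate are unknown. The idea that a ranking can fix cardinal scales in a structured model is familiar from Debreu (1960), although we do not use his theorem.

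Section 2 states the model and the problem. Section 3 introduces the distance to retirement, and Section 4 proves the identification results. Section 5 treats the jumps, Section 6 gives an example, and Section 7 concludes. The Appendix states the results we take from Jeon and Koo.

## 2 Model

The market has a risk-free rate $r>0$ and a stock with $dS_t/S_t=\mu\,dt+\sigma\,dB_t$, where $\sigma>0$ and $\theta=(\mu-r)/\sigma\neq0$. A *worker* is a pair $(x,\epsilon)$ of initial wealth and constant wage, with $\epsilon>0$ and $x>-\epsilon/r$. She chooses consumption $c$, stock holdings $\pi$ and an irreversible retirement time $\tau\in[0,\infty]$ to maximize

$$\mathbb E\left[\int_0^\tau e^{-\rho t}u_B(c_t)\,dt+\int_\tau^\infty e^{-\rho t}u_A(c_t)\,dt\right]$$

subject to $X_0=x$ and

$$dX_t=[rX_t+(\mu-r)\pi_t+\epsilon\mathbf 1_{\{t<\tau\}}-c_t]\,dt+\sigma\pi_t\,dB_t,\qquad X_t\ge-\frac{\epsilon}{r}\mathbf 1_{\{t<\tau\}}.$$

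For $\rho>0$, let $n_1>1$ and $n_2<0$ be the roots of $\frac{\theta^2}{2}n^2+(\rho-r-\frac{\theta^2}{2})n-\rho=0$. Put $\eta=n_1-1>0$ and $\kappa=1-n_2>1$. Evaluating the quadratic at $1$ and at $n_2$ gives

$$\eta\kappa=\frac{2r}{\theta^2},\qquad \rho=(\kappa-1)\left(\frac r\kappa+\frac{\theta^2}{2}\right).\tag{1}$$

For $i\in\{A,B\}$, let $I_i$ be the inverse of $u_i'$, extended by $0$ on $[u_i'(0+),\infty)$. Let $\tilde u_i(y)=u_i(I_i(y))-yI_i(y)$, so that $\tilde u_i'=-I_i$. A *preference* is a triple $p=(\rho,u_B,u_A)$ satisfying the following assumption of Jeon and Koo.

**Assumption 1.**

(i) Each $u_i$ is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $u_i'(\infty)=0$ and $\int_0^1y^{-n_2}I_i(y)\,dy<\infty$. We set $u_i(0)=u_i(0+)$.

(ii) $u_B(I_B(y))<u_A(I_A(y))$ for all $y>0$.

Preferences $p$ and $\hat p$ are *equivalent* if $\hat\rho=\rho$ and $\hat u_i=Cu_i+C'$ for $i=A,B$, with the same constants $C>0$ and $C'$. A preference is *homothetic* if it is equivalent to one with

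$$u_B(c)=u(c),\qquad u_A(c)=u(kc),\qquad u'(c)=c^{-\gamma},\qquad k>1,\ \gamma>1/\kappa.\tag{2}$$

Thus $u$ has constant relative risk aversion (CRRA) $\gamma$, the logarithm included.

**Problem 1.** All workers $(x,\epsilon)$ have the same unknown preference and trade in the same market, with $r$ and $\theta$ known. For some $T>0$ and one unobserved path of $B$, we are given the set of workers with $0<\tau\le T$, ranked by $\tau$ with ties recorded. Which preferences are consistent with this ranking?

## 3 Distance to Retirement

### 3.1 Preferences in logarithmic coordinates

Let $\mathcal C$ be the class of continuous, nondecreasing, nonconstant functions $f$ on $\mathbb R$ with $f(-\infty)=0$ and $\int_0^\infty e^{-\kappa t}f(t)\,dt<\infty$. Define

$$\mathsf Kf(s)=\eta\int_0^\infty e^{-\eta t}f(s-t)\,dt,\qquad \mathsf Mf(s)=\kappa\int_0^\infty e^{-\kappa t}f(s+t)\,dt,\qquad \mathsf Rf=\frac{\kappa\,\mathsf Kf+\eta\,\mathsf Mf}{\eta+\kappa}.$$

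We write $\partial$ for differentiation.

**Lemma 3.1.** *Let $f\in\mathcal C$. Then $f$, $\mathsf Kf$, $\mathsf Mf$ and $\mathsf Rf$ are nondecreasing, vanish at $-\infty$, and are $o(e^{\kappa s})$ as $s\to\infty$. Moreover, $\mathsf Rf\in C^2$,*

$$(1+\partial/\eta)\mathsf Kf=f,\qquad(1+\partial/\eta)\mathsf Rf=\mathsf Mf,\qquad(1-\partial/\kappa)\mathsf Rf=\mathsf Kf,\tag{3}$$

*and*

$$0<(\mathsf Rf)'=\frac{\eta\kappa}{\eta+\kappa}(\mathsf Mf-\mathsf Kf)=o(e^{\kappa s})\quad\text{as }s\to\infty.\tag{4}$$

*Proof.* The identities follow from $(\mathsf Kf)'=\eta(f-\mathsf Kf)$ and $(\mathsf Mf)'=\kappa(\mathsf Mf-f)$. We have $0\le\mathsf Kf\le f\le\mathsf Mf$, and $\mathsf Kf=\mathsf Mf$ at one point would make $f$ constant. Monotonicity is clear, and the limits at $-\infty$ follow by dominated convergence. Finally, $e^{-\kappa s}\mathsf Mf(s)=\kappa\int_s^\infty e^{-\kappa t}f(t)\,dt\to0$. ∎

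To a preference we attach the functions

$$f_i(s)=I_i(e^{-s}),\qquad g(s)=e^s\left(\tilde u_A(e^{-s})-\tilde u_B(e^{-s})\right).$$

When marginal utility is $e^{-s}$, consumption is $f_i(s)$, and $g(s)$ is the flow value of being retired, measured in goods.

**Lemma 3.2.**

*(a) We have $f_A,f_B,g\in\mathcal C$, $g\in C^1$, and*

$$g'=g+f_A-f_B>0.\tag{5}$$

*(b) Two preferences with the same $\rho$ are equivalent if and only if $(\hat f_B,\hat g)=(f_B,g)(\cdot+s_0)$ for some $s_0$.*

*(c) Fix $\rho$. If $f_A,f_B,g\in\mathcal C$ satisfy (5), and $f_A,f_B$ are strictly increasing and unbounded, then they are attached to a preference.*

*(d) A preference is homothetic if and only if $f_B$ and $g$ are both positive multiples of $e^{\beta s}$ for some $\beta>0$. In that case $\gamma=1/\beta$.*

*Proof.* **(a):** Assumption 1(i) gives $f_i\in\mathcal C$. Differentiation gives

$$g'=g+f_A-f_B=e^s[u_A(f_A)-u_B(f_B)]>0.$$

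Since $\tilde u_i'(\infty)=0$, we have $\tilde u_i(y)/y\to0$ as $y\to\infty$, so $g(-\infty)=0$. Integrating $(e^{-\kappa t}g)'\le e^{-\kappa t}[f_A-(\kappa-1)g]$ yields

$$(\kappa-1)\int_0^\infty e^{-\kappa t}g\,dt\le g(0)+\int_0^\infty e^{-\kappa t}f_A\,dt<\infty.$$

**(b):** Replacing $u_i$ by $Cu_i+C'$ translates the three functions by $s_0=\log C$. For the converse we may therefore take $s_0=0$. Then $\hat f_A=f_A$ by (5), so $\hat u_i=u_i+C_i$ for constants $C_i$. Finally $0=\hat g-g=(C_A-C_B)e^s$.

**(c):** Choose $u_i$ with $u_i'(c)=\exp(-f_i^{-1}(c))$. These satisfy Assumption 1(i). The function $g_0$ attached to them solves the same linear equation as $g$, so $g-g_0=Ce^s$. Adding $C$ to $u_A$ turns $g_0$ into $g$, and then $g'>0$ is Assumption 1(ii).

**(d):** For (2), with $\beta=1/\gamma$, direct computation gives

$$f_B=e^{\beta s},\qquad f_A=k^{\beta-1}e^{\beta s},\qquad g=Ge^{\beta s},\qquad G=\int_1^kz^{\beta-2}dz.\tag{6}$$

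Conversely, translate so that $f_B=e^{\beta s}$ and $g=Ge^{\beta s}$ with $G>0$. By (5), $f_A=(1+(\beta-1)G)e^{\beta s}$, so $1+(\beta-1)G>0$. These are exactly the values of $G$ obtained in (6) from $k>1$. Now apply (b). ∎

### 3.2 The retirement record

Define

$$w=\mathsf Kg,\qquad F_i=\mathsf Rf_i,\qquad H=(1-1/\kappa)(\mathsf Rg)'>0,\qquad \bar\epsilon=g(\infty)\in(0,\infty].$$

Since $w'=\eta(g-w)>0$, the function $w$ is a $C^2$ diffeomorphism of $\mathbb R$ onto $(0,\bar\epsilon)$. It is the reservation wage of a worker whose marginal utility is $e^{-s}$. For $s\in\mathbb R$ and $L\ge0$, put

$$Y(s,L)=F_B(s-L)+H(s)e^{-\kappa L},\qquad E(L)=(\kappa-1)e^{-\kappa L}.\tag{7}$$

**Proposition 3.1.** *Workers with $\epsilon\ge\bar\epsilon$ never retire. For $\epsilon=w(s)$ the following statements hold.*

*(a) The worker retires at once if and only if $x\ge x_R(\epsilon)=F_A(s)/r$. Also, $Y(s,0)=F_A(s)+w(s)$.*

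*(b) If $x<x_R(\epsilon)$, there is a unique $L=L(x,\epsilon)>0$ with $rx+\epsilon=Y(s,L)$, and*

$$\tau=\inf\{t\ge0:Z_t\ge L\},\qquad Z_t=(r-\rho+\theta^2/2)t+\theta B_t.$$

*(c) The function $Y$ is $C^2$, with $Y_L<0$ and $Y(s,\infty)=0$, and*

$$Y_s+Y_L=-w'(s)E(L),\tag{8}$$

$$\kappa Y-Y_s=\kappa\,\mathsf Kf_B(s-L)+w'(s)E(L).\tag{9}$$

*Proof.* We rewrite Proposition A.1. There $\Psi(e^{-t})=\epsilon-g(t)$, so $\Psi(0+)<0$ exactly when $\epsilon<\bar\epsilon$. With $z_R=e^{-s}$, the equation for $z_R$ becomes $\int_{-\infty}^se^{\eta t}(\epsilon-g(t))\,dt=0$, that is, $\epsilon=w(s)$. The same substitution, with (1) and (4), gives $r\Gamma_i(e^{-t})=F_i(t)$ and

$$D=\frac{\eta\kappa}{r(\eta+\kappa)}\int_s^\infty e^{-\kappa t}\big(g(t)-w(s)\big)\,dt=\frac{e^{-\kappa s}(\mathsf Rg)'(s)}{r\kappa}.$$

Hence $r\mathcal X(z_Re^L)+\epsilon=Y(s,L)$ for $L\ge0$. This proves (a) and (b), with $L=\log(y^*/z_R)$.

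Differentiating the last identity in (3) for $f=g$ gives $\kappa H-H'=(\kappa-1)w'$. In particular $H\in C^2$. Part (c) now follows from (7) and Lemma 3.1. ∎

We call $L$ the *distance to retirement*. The process $Z$ is continuous and common to all workers. The workers with $0<\tau\le T$ are therefore those with $0<L\le m$, where $m=\max_{t\le T}Z_t$ is almost surely positive. Among them, $\tau$ is a strictly increasing function of $L$. The stock path decides how many retire, but not their order.

Accordingly, for $m>0$ we define the *record of depth $m$* to be the set $\{(x,\epsilon):0<L(x,\epsilon)\le m\}$ together with its ranking by $L$. This is the observation in Problem 1. Neither $m$ nor the values of $L$ are part of it.

For the homothetic preference (2), formulas (3) and (6) give

$$x_R(\epsilon)=\chi\epsilon,\qquad \frac1\chi=r\left(1-\frac1{\gamma\kappa}\right)\int_1^kz^{-1/\gamma}dz.\tag{10}$$

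## 4 Identification

### 4.1 The order of retirement

**Theorem 4.1.** *Two preferences $p$ and $\hat p$ have a record in common, possibly at different depths, if and only if*

*(i) they are equivalent, or*

*(ii) both are homothetic, with the same constant $\chi$ in (10).*

*In either case they have all their records in common.*

We first explain the idea. A common record means that $Y$ and $\hat Y$ differ by an unknown change of scale in each variable. Each satisfies its own version of (8), and the two equations together determine $Y_L$. Their compatibility condition is so restrictive that either both changes of scale are trivial or the preferences are homothetic.

*Proof.* By Lemma 3.2(b), equivalent preferences have the same function $L(x,\epsilon)$. For a homothetic preference, $Y(s,L)/w(s)$ depends only on $L$. Its records are therefore the sets $\{\chi'\le x/\epsilon<\chi\}$ with $-1/r<\chi'<\chi$, ranked by decreasing $x/\epsilon$. This proves sufficiency and the last assertion.

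Conversely, suppose that the record of $p$ of depth $m$ equals that of $\hat p$ of depth $\hat m$. Objects attached to $\hat p$ carry a hat. The wages occurring in the record form the range of $w$ and also that of $\hat w$. Thus $\psi=\hat w^{-1}\circ w$ is an increasing $C^2$ diffeomorphism of $\mathbb R$.

Since the rankings agree, $\hat L=\varphi(L)$ for an increasing bijection $\varphi:(0,m]\to(0,\hat m]$. In particular $\varphi(0+)=0$. By Proposition 3.1(b),

$$Y(s,L)=\hat Y(\psi(s),\varphi(L)),\qquad s\in\mathbb R,\ 0<L<m.\tag{11}$$

As $Y_L$ and $\hat Y_L$ are negative, the inverse function theorem shows that $\varphi\in C^2(0,m)$ and $\varphi'>0$. Put

$$P(s)=\psi'(s),\qquad Q(L)=\frac1{\varphi'(L)},\qquad E^*(L)=(\hat\kappa-1)e^{-\hat\kappa\varphi(L)},\qquad N=E^*-E.$$

Evaluate (8) for $\hat p$ at $(\psi(s),\varphi(L))$ and multiply by $P$. Since $\hat w'(\psi)P=w'$, we obtain $Y_s+PQ\,Y_L=-w'E^*$. Subtracting this from (8) gives

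$$\big(1-P(s)Q(L)\big)\,Y_L(s,L)=w'(s)N(L).\tag{12}$$

**Claim 1:** If $N\equiv0$, the preferences are equivalent.

**Proof of Claim 1:** Letting $L\downarrow0$ gives $\hat\kappa=\kappa$, and then $\varphi(L)=L$. By (1), $\hat\rho=\rho$ and $\hat\eta=\eta$. Now $Q\equiv1$, so (12) gives $P\equiv1$. After replacing $\hat p$ by an equivalent preference, we have $\psi(s)=s$. Hence $\hat w=w$, and $\hat g=g$ by (3). Equations (9) and (11) give $\mathsf K\hat f_B=\mathsf Kf_B$, so $\hat f_B=f_B$. Lemma 3.2(b) proves the claim.

For the rest of the proof, let $\mathcal J\subset(0,m)$ be an open interval on which $N$ does not vanish. By (12), $1-PQ\neq0$ on $\mathbb R\times\mathcal J$, and there

$$Y_L=\frac{w'N}{1-PQ}.\tag{13}$$

**Claim 2:** $Q$ is not constant on $\mathcal J$.

**Proof of Claim 2:** Suppose $Q\equiv q$ on $\mathcal J$, and put $\alpha=\hat\kappa/q$. Then $E^*$ is a multiple of $e^{-\alpha L}$ on $\mathcal J$. By (7) and (13),

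$$F_B'(s-L)=-\kappa H(s)e^{-\kappa L}-\frac{w'(s)}{1-qP(s)}N(L),\qquad L\in\mathcal J.$$

So on each interval $s-\mathcal J$, the function $F_B'(t)$ is a linear combination of $e^{\alpha t}$ and $e^{\kappa t}$. These intervals overlap and cover $\mathbb R$, so a single combination represents $F_B'$ everywhere. By (4) it is nonzero and $o(e^{\kappa t})$ as $t\to\infty$. This forces $\alpha<\kappa$, that is, $\hat\kappa<q\kappa$.

Now exchange $p$ and $\hat p$. This replaces $\mathcal J$ by $\varphi(\mathcal J)$ and $q$ by $1/q$, and the same argument gives $\kappa<\hat\kappa/q$. The two inequalities contradict each other.

**Claim 3:** $P$ is constant.

**Proof of Claim 3:** Differentiating (8) in $L$ gives $(\partial_s+\partial_L)Y_L=\kappa w'E$. Dividing by $Y_L$ and using (13), we find

$$\frac{w''}{w'}+\frac{N'}{N}+\frac{P'Q+PQ'}{1-PQ}=\frac{\kappa E}{N}(1-PQ).$$

Multiply by $1-PQ$ and use $N'=\kappa E-\hat\kappa E^*/Q$. The result is

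$$\frac{w''}{w'}(s)+\Big(P'-P\frac{w''}{w'}\Big)(s)\,Q(L)=a_0(L)+a_1(L)P(s)+a_2(L)P(s)^2,\tag{14}$$

where

$$a_0=\frac{\hat\kappa E^*}{QN},\qquad a_1=\frac{(N'-2\kappa E)Q}{N}-Q',\qquad a_2=\frac{\kappa EQ^2}{N}.$$

If $P$ is not constant, it takes distinct values at three points $s_1,s_2,s_3$. Write (14) at these points and invert the Vandermonde matrix. Each $a_j$ is then an affine function of $Q$ with constant coefficients. Consequently, for some constants $C_1,\dots,C_4$,

$$1=\frac{E^*-E}{N}=\frac{Qa_0}{\hat\kappa}-\frac{a_2}{\kappa Q^2}=C_1Q^2+C_2Q+C_3Q^{-1}+C_4Q^{-2}\quad\text{on }\mathcal J.$$

Thus every value of $Q$ on $\mathcal J$ is a root of $C_1z^4+C_2z^3-z^2+C_3z+C_4$. This polynomial is nonzero, because its $z^2$ coefficient is $-1$. Since $Q$ is continuous, it is constant on $\mathcal J$, contrary to Claim 2.

**Claim 4:** $p$ is homothetic.

**Proof of Claim 4:** Fix $L_0\in\mathcal J$. Since $P$ is constant and $1-PQ(L_0)\ne0$, equation (14) shows that $w''/w'$ is a constant $\beta$. Hence $w'(s)$ and, by (13), $Y_L(s,L_0)$ are multiples of $e^{\beta s}$. Differentiating (9) in $L$ gives

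$$\kappa(\mathsf Kf_B)'(s-L_0)=-(\kappa-\partial_s)Y_L(s,L_0)-\kappa w'(s)E(L_0),\tag{15}$$

so $(\mathsf Kf_B)'$ is a multiple of $e^{\beta s}$ as well. Both $w$ and $\mathsf Kf_B$ vanish at $-\infty$. Therefore $\beta>0$, and both are multiples of $e^{\beta s}$. By (3), so are $g$ and $f_B$, with positive coefficients because they lie in $\mathcal C$. Lemma 3.2(d) proves the claim.

By symmetry, $\hat p$ is also homothetic. Finally, $x_R(\epsilon)$ is the supremum of the wealth levels that occur in the record with wage $\epsilon$. Hence $\hat\chi=\chi$. ∎

A narrow range of wages already gives the discount rate and a part of each felicity function. Recall that $u$ has hyperbolic absolute risk aversion (HARA) on an interval if $-u'/u''$ is affine there.

**Corollary 4.1.** *Suppose that $u_B'(0+)=\infty$ and that $u_B$ is not HARA on any interval. Let $\mathcal I$ be a nonempty open interval. Suppose that the record of $p$ of depth $m$ agrees with a record of $\hat p$ among the workers with wages in $w(\mathcal I)$. Then $\hat\rho=\rho$, and for some $C>0$,*

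$$\hat u_B'=Cu_B'\ \text{ on }f_B\big(\mathcal I-(0,m)\big),\qquad \hat u_A'=Cu_A'\ \text{ on }f_A(\mathcal I)\cap(0,\infty).$$

*Proof.* Equations (11) and (12) hold for $s\in\mathcal I$. Suppose that $N\neq0$ on an open interval $\mathcal J$.

If $Q$ is constant on $\mathcal J$, the first step of Claim 2 shows that $F_B'$ is a combination of $e^{\alpha t}$ and $e^{\kappa t}$ on some interval. There $(\mathsf Kf_B)'=(1-\partial/\kappa)F_B'$ is a multiple of one exponential. If $Q$ is not constant, the proof of Claim 3 and that of Claim 4 up to (15) give the same conclusion.

By (3), $f_B'$ is then a multiple of one exponential on an interval. The multiple is nonzero, because $f_B$ is strictly increasing. Thus $f_B'$ is an affine function of $f_B$ there. But $u_B'(f_B(t))=e^{-t}$ gives $(-u_B'/u_B'')(f_B(t))=f_B'(t)$, so $u_B$ is HARA on an interval, a contradiction.

Hence $N\equiv0$. The proof of Claim 1 gives $\hat\rho=\rho$. After a translation it also gives $\hat g=g$ on $\mathcal I$ and $\hat f_B=f_B$ on $\mathcal I-(0,m)$, which contains $\mathcal I$. By (5), $\hat f_A=f_A$ on $\mathcal I$. ∎

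### 4.2 The retirement threshold

As its depth tends to zero, the record shrinks to the graph of $x_R$. Identification is always lost in this limit.

**Proposition 4.1.** *For every preference there is a continuum of pairwise inequivalent preferences with the same $\rho$, the same $\bar\epsilon$, and the same threshold $x_R(\epsilon)$ at every wage.*

*Proof.* Let $0<\lambda<1$ and $\bar\lambda=1-\lambda$. With all right-hand sides evaluated at $\lambda s$, define

$$\begin{aligned}
\hat g(s)&=\lambda g+\bar\lambda w,\\
\hat f_A(s)&=\lambda^2f_A+\lambda\bar\lambda(\mathsf Kf_A+\mathsf Mf_A)+\bar\lambda^2F_A,\\
\hat f_B(s)&=\lambda^2f_B+\lambda\bar\lambda(\mathsf Kf_B+\mathsf Mf_A+g)+\bar\lambda^2(F_A+w).
\end{aligned}\tag{16}$$

By Lemma 3.1, these functions are strictly increasing, vanish at $-\infty$, and are $o(e^{\lambda\kappa s})$ at $+\infty$. So they lie in $\mathcal C$. Also $\hat g'>0$, and $\hat f_A,\hat f_B$ are unbounded.

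Equation (5) and integration by parts give $\mathsf Kf_B-\mathsf Kf_A=w-w'$. Substitution then shows that $\hat f_B-\hat f_A=\hat g-\hat g'$. By Lemma 3.2(c), the functions (16) are attached to a preference with discount rate $\rho$.

We have $1+\lambda\partial/\eta=\bar\lambda+\lambda(1+\partial/\eta)$ and $1-\lambda\partial/\kappa=\bar\lambda+\lambda(1-\partial/\kappa)$. Hence (3) gives

$$(1+\partial/\eta)[w(\lambda\,\cdot)]=\hat g,\qquad(1+\partial/\eta)(1-\partial/\kappa)[F_A(\lambda\,\cdot)]=\hat f_A.$$

The functions $\hat w$ and $\hat F_A$ solve the same equations. The differences are combinations of $e^{-\eta s}$ and $e^{\kappa s}$ that vanish at $-\infty$ and are $o(e^{\kappa s})$ at $+\infty$, so they are zero. Thus $\hat w(s)=w(\lambda s)$ and $\hat F_A(s)=F_A(\lambda s)$, and $\hat x_R=x_R$ by Proposition 3.1(a).

For distinct $\lambda$, the functions $w(\lambda\,\cdot)$ are not translates of one another. The preferences are therefore inequivalent. ∎

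If $f_A=f_B$, then $\hat f_B>\hat f_A$ in (16). So every threshold generated by a preference with no consumption jump is also generated by one whose consumption drops at retirement. Outside the homothetic class, the order of retirement distinguishes the two.

## 5 Jumps at Retirement

Let $c_B(\epsilon),\pi_B(\epsilon)$ and $c_A(\epsilon),\pi_A(\epsilon)$ denote consumption and stock holdings just before and just after retirement. Jeon and Koo (2021, Propositions 4.1 and 4.2) show that $x_R$ increases with the wage, and they express the portfolio jump through the felicity functions. Equation (8) lets us eliminate those functions.

**Proposition 5.1.** *Let $\mu>r$ and $0<\epsilon<\bar\epsilon$.*

*(a) For every preference,*

$$\frac{\pi_B(\epsilon)}{\pi_A(\epsilon)}=1+\frac{\kappa}{r\,x_R'(\epsilon)}.$$

*(b) Let $0\le\delta<1$, and suppose that $c_B(v)-c_A(v)\le\delta v$ for all wages $v\le\epsilon$. Let $\beta$ be the positive root of $(1-\beta)(1+\beta/\eta)=\delta$. Then*

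$$\pi_B(\epsilon)-\pi_A(\epsilon)\ \ge\ \kappa\beta\,\frac{\mu-r}{\sigma^2}\,\frac\epsilon r\ >\ (1-\delta)\,\frac{\mu-r}{\sigma^2}\,\frac\epsilon r.$$

*The first bound is attained by (2) with $\gamma=1/\beta$.*

*Proof.* **(a):** Let $\epsilon=w(s)$. By Proposition A.1, $\pi_B=-\frac{\theta}{\sigma r}Y_L(s,0)$ and $\pi_A=\frac{\theta}{\sigma r}F_A'(s)$. Since $Y(s,0)=F_A+w$, equation (8) gives $-Y_L(s,0)=F_A'+\kappa w'$. Hence

$$\pi_B-\pi_A=\frac{\mu-r}{\sigma^2}\,\frac{\kappa\,w'(s)}{r}.\tag{17}$$

Divide by $\pi_A$ and use $F_A'(s)=r\,x_R'(\epsilon)w'(s)$.

**(b):** By (3) and (5), $c_B-c_A=g-g'=(1-\partial)(1+\partial/\eta)w$. The polynomial $\delta-(1-z)(1+z/\eta)$ is negative at $0$ and nonpositive at $1-\delta$. It therefore equals $(z-\beta)(z+\beta_0)/\eta$, with $\beta_0>0$ and $\beta\ge1-\delta$.

The hypothesis now reads $(\partial+\beta_0)(w'-\beta w)\ge0$ on $(-\infty,s]$. Thus $e^{\beta_0t}(w'-\beta w)(t)$ is nondecreasing there, and it tends to $0$ at $-\infty$. It follows that $w'(s)\ge\beta\epsilon$. Both bounds follow from (17) and $\kappa>1$.

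For (2) with $\gamma=1/\beta$ we have $w'=\beta w$. Then the hypothesis and the first bound hold with equality. ∎

For instance, take $r=0.02$, $\mu=0.06$ and $\sigma=0.2$. If consumption never drops by more than a fifth of the wage, a retiring worker must sell stock worth more than forty years of wages. No choice of felicity functions or discount rate avoids this.

## 6 Example

Consider the family in Section 5 of Jeon and Koo (2021):

$$u_B(c)=u(c)-l,\qquad u_A(c)=u(kc+b),\qquad l\ge0,\ k\ge1,\ b\ge0,\ (k,l)\ne(1,0).$$

Homotheticity requires $u$ to be CRRA. It also requires $b=0$, since otherwise $u_A'(0+)<\infty$. In that case $g$ is $le^s$ plus a nonnegative multiple of $e^{s/\gamma}$. By Lemma 3.2(d), the preference is then homothetic exactly when $l=0$ or $\gamma=1$. Every other member of the family is determined by any one of its records, among all preferences satisfying Assumption 1.

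### 6.1 CRRA felicity function

Let $u$ be CRRA and $b=0$.

**(Case 1)** $l=0$ and $k>1$, as in Farhi and Panageas (2007). The record reveals only $\chi$. For any $\rho>0$ and $\gamma\ge1$, the integral in (10) increases from $0$ to $\infty$ with $k$. Exactly one $k$ therefore reproduces the record.

**(Case 2)** $l>0$ and $k=1$, as in Choi and Shim (2006). Here $g=le^s$ and $H=w$, while $F_A=F_B$ is a multiple of $e^{s/\gamma}$. Thus $x_R(\epsilon)$ is proportional to $\epsilon^{1/\gamma}$, which gives $\gamma$. By (7), the workers who retire together lie on a curve

$$x=q_1\,x_R(\epsilon)-(1-q_2)\frac\epsilon r,\qquad q_1=e^{-L/\gamma},\quad q_2=e^{-\kappa L}.$$

If $\gamma\ne1$, the functions $x_R(\epsilon)$ and $\epsilon$ are linearly independent, so one such curve determines $q_1$ and $q_2$. Then $\kappa=\log q_2/(\gamma\log q_1)$, and (1) gives $\rho$. If $\gamma=1$, the two functions are proportional and the coefficients cannot be separated. This is the homothetic exception.

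## 7 Concluding Remarks

We have shown that the order of retirement determines the discount rate and both felicity functions, and that homothetic preferences are the only exception. We have also shown that the threshold alone never suffices, and that the jumps at retirement obey restrictions common to all felicity functions.

Our results concern exact observations of a cohort with a common preference. We have not studied estimation from a finite or noisy ranking, or unobserved differences in taste. Mandatory retirement dates and borrowing constraints would change equation (8), and it would be interesting to know whether the order still identifies preferences in their presence.

## References

Abbring, J. H. (2012). Mixed hitting-time models. *Econometrica*, 80.

Abbring, J. H. and Daljord, Ø. (2020). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics*, 11.

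Chetty, R. (2006). A new method of estimating risk aversion. *American Economic Review*, 96.

Choi, K. J. and Shim, G. (2006). Disutility, optimal retirement, and portfolio selection. *Mathematical Finance*, 16.

Cox, A. M. G., Hobson, D. and Obłój, J. (2014). Utility theory front to back: inferring utility from agents' choices. *International Journal of Theoretical and Applied Finance*, 17.

Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press.

Dybvig, P. H. and Liu, H. (2010). Lifetime consumption and investment: retirement and constrained borrowing. *Journal of Economic Theory*, 145.

Dybvig, P. H. and Rogers, L. C. G. (1997). Recovery of preferences from observed wealth in a single realization. *Review of Financial Studies*, 10.

Farhi, E. and Panageas, S. (2007). Saving and investing for early retirement: a theoretical analysis. *Journal of Financial Economics*, 83.

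He, H. and Huang, C. (1994). Consumption-portfolio policies: an inverse optimal problem. *Journal of Economic Theory*, 62.

Jeon, J. and Koo, H. K. (2021). A unified approach to retirement and consumption-portfolio choice. arXiv:2111.00369.

Kruse, T. and Strack, P. (2019). An inverse optimal stopping problem for diffusion processes. *Mathematics of Operations Research*, 44.

Laitner, J. and Silverman, D. (2005). Estimating life-cycle parameters from consumption behavior at retirement. Working paper, Michigan Retirement Research Center.

Laitner, J. and Silverman, D. (2007). Validating life-cycle models: lifetime earnings and the timing of retirement. Retirement Research Consortium conference paper.

## Appendix A. Review of the Solution in Jeon and Koo (2021)

For a preference and a wage $\epsilon$, define

$$\Psi(y)=\epsilon+\frac{\tilde u_B(y)-\tilde u_A(y)}{y},$$

$$\Gamma_i(y)=\frac{2}{\theta^2(n_1-n_2)}\left[y^{n_2-1}\int_0^y\nu^{-n_2}I_i(\nu)\,d\nu+y^{n_1-1}\int_y^\infty\nu^{-n_1}I_i(\nu)\,d\nu\right].$$

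The following statement collects their Lemmas 3.2 and 3.3, Proposition 3.3, Corollary 3.1 and Theorem 4.1, with the accompanying discussion.

**Proposition A.1.** *If $\Psi(0+)\ge0$, the worker never retires. Otherwise there is a unique $z_R>0$ with $\int_{z_R}^\infty\nu^{-n_1}\Psi(\nu)\,d\nu=0$. Put*

$$D=-\frac{2}{\theta^2(n_1-n_2)}\int_0^{z_R}\nu^{-n_2}\Psi(\nu)\,d\nu,$$

$$\mathcal X(y)=\begin{cases}\Gamma_B(y)-n_2Dy^{n_2-1}-\epsilon/r,&y\ge z_R,\\ \Gamma_A(y),&0<y\le z_R.\end{cases}$$

*(a) The two expressions agree at $z_R$, and $\mathcal X$ is a decreasing bijection of $(0,\infty)$ onto $(-\epsilon/r,\infty)$.*

*(b) Let $y^*=\mathcal X^{-1}(x)$ and $y_t=y^*\exp\{(\rho-r-\theta^2/2)t-\theta B_t\}$. The optimal retirement time is $\tau=\inf\{t\ge0:y_t\le z_R\}$, and the wealth threshold is $x_R=\Gamma_A(z_R)$.*

*(c) Before retirement, $c_t=I_B(y_t)$ and $\pi_t=-\frac\theta\sigma y_t\mathcal X'(y_t)$. After retirement, $c_t=I_A(y_t)$ and $\pi_t=-\frac\theta\sigma y_t\Gamma_A'(y_t)$.*
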